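# Nonlinear Label Budgets in Any Dimension: How Detectability Determines Prediction Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot-affine predictor may use $k$ of its $n$ labels in any way, but must be affine in the others. Its optimal risk is known on smooth manifolds, where $k$ changes the constant in front of $1/n$. We characterize this risk for every compact solid orthosymmetric model, in finite or infinite dimension, where $k$ can change the rate. The risk equals the value of an explicit linear program up to a universal constant, provided $k$ may change by a factor $O(\log(n/k))$. The program maximizes the energy of a prior that hides within the chi-square fluctuations of every coordinate set. Its two endpoints are the linear and the unrestricted minimax risks. As consequences, spatially inhomogeneous Besov classes require a constant fraction of nonlinear labels, whereas group-sparse and variable-selection models can require polynomially fewer. We also determine, up to logarithms, the largest saving that a pilot-dependent matrix can give over a fixed one.

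## 1 Introduction

On sparse and spatially inhomogeneous classes, nonlinear estimators converge faster than all linear ones (Donoho et al., 1990; Donoho & Johnstone, 1998). They gain by learning from the labels which features to keep. How many labels does that learning consume?

Han et al. (2026) made this question precise. A *pilot* of $k$ labels is processed without restriction and selects an affine map, which is then applied to the remaining $r=n-k$ labels. On a fixed smooth manifold they found the leading risk constant as a function of $k$, and showed that $k\gg\sqrt n$ suffices for efficiency. In that setting every budget gives the rate $1/n$. Their one growing-dimensional construction separates pilot-affine from affine prediction by a polylogarithmic factor.

The classes on which nonlinearity improves the rate by a power of $n$ call for a different theory. They have no tangent spaces to expand around, and their posteriors are far from Gaussian. The admissible supports can form an arbitrary combinatorial family, so the problem does not separate across coordinates.

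We show that the governing quantity is the signal energy that escapes *detection* by the pilot. The pilot need not estimate a block of coefficients. It only has to notice the block, since the main labels can then estimate it linearly. Comparing signal energy with noise fluctuations, over all coordinate sets at once, gives a linear program. We prove that no use of the pilot does substantially better than this comparison.

The paper makes three contributions.

1. **A dimension-free budget law.** One linear program characterizes pilot-affine minimax risk for all solid orthosymmetric models and all sample sizes (Theorem 3.1). It requires no convexity, smoothness or permutation symmetry.
2. **Budgets for standard classes.** We evaluate the program for group sparsity, nonparametric variable selection and Besov bodies (Section 4).
3. **The value of configuration.** Freezing the matrix at most squares the required pilot size, in natural units and up to logarithms, and this is sharp. Averaging many nonlinear fits is essentially no better than making one (Section 5).

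## 2 Related work

**Nonlinear label budgets.** The estimator class, the Bayes identity (2) below and the fixed-matrix comparator are due to Han et al. (2026), which is the closest work. Su & Wang (2025) analyze a particular subsampled one-step estimator in fixed dimension. Neither paper treats sparse or nonparametric classes.

**Linear and unrestricted risk.** Donoho et al. (1990) characterize linear minimax risk on orthosymmetric sets through the quadratic hull. Unrestricted risk is governed by local entropy (Birgé, 1983; Neykov, 2022). These theories cover $k=0$ and $k\asymp n$. To our knowledge, no general characterization was available between them.

**Selection and detection.** Selecting variables on one subsample and refitting on another is standard (Wasserman & Roeder, 2009). Chi-square fluctuation terms appear in model-selection penalties (Birgé & Massart, 2001), group-selection thresholds (Butucea et al., 2023) and detection rates (Ingster & Suslina, 2003; Kotekal & Gao, 2023). Our converse covers all pilot-dependent matrices, including those that select no variables.

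**Averaging.** Analyses of divide-and-conquer estimation usually fix the local estimator (Zhang et al., 2015; Rosenblatt & Nadler, 2016). Theorem 5.2 optimizes over it.

**Proof techniques.** The lower bound uses Ingster's second-moment method in its overlap form (Addario-Berry et al., 2010). Our bound on overlap moments is in the spirit of dependent random choice (Fox & Sudakov, 2011). The upper bound combines a rate–distortion optimality argument (Berger, 1971), PAC-Bayesian selection (Catoni, 2007) and boosting (Freund & Schapire, 1997).

## 3 A budget law for orthosymmetric models

Let $K\subset\ell_2$ be nonempty, compact and *solid orthosymmetric*: if $v\in K$ and $|w_i|\le|v_i|$ for all $i$, then $w\in K$. An unknown $v\in K$ is observed through

$$Z_0=v+k^{-1/2}\varepsilon_0,\qquad Z_1=v+r^{-1/2}\varepsilon_1, \tag{1}$$

where all noise coordinates are independent standard Gaussians. This describes two orthogonal regression designs or two white-noise observations. We allow any real $k,r>0$.

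A *pilot-affine* rule is $A(Z_0,\omega)Z_1+b(Z_0,\omega)$, with Borel $A,b$, square-summable rows of $A$, and an independent seed $\omega$. Let $R_K(k,r)$ be the minimax squared $\ell_2$ risk over these rules. It is nonincreasing in $k$ and $r$, because a rule can add noise. We write $v_S$ for $v$ with all coordinates outside $S$ set to zero.

**From detectability to risk.** For a prior with posterior covariance $C_k=\operatorname{Cov}(V\mid Z_0)$, the optimal pilot-affine Bayes risk is

$$\mathbb E\operatorname{tr}\{C_k(I+rC_k)^{-1}\} \tag{2}$$

(Han et al., 2026, equation (1)). The following definition removes the posterior from the problem.

For $k\le r$, call a random vector $X$ **$(k,r)$-diffuse** if

$$\log\mathbb E\exp\big(\theta k\|X_S\|^2\big)\le\theta^2|S|\qquad\text{for all finite }S\text{ and all }\theta\in[k/r,1]. \tag{3}$$

For small $\theta$, the right side is the leading term of the log moment generating function of $\|(\varepsilon_0)_S\|^2-|S|$. Thus (3) compares the signal energy in $S$ with the fluctuations of the pilot noise there. Define

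$$\Psi_K(k,r)=\sup\big\{\mathbb E\|X\|^2:\ X\in K\text{ almost surely},\ X\text{ is }(k,r)\text{-diffuse}\big\}. \tag{4}$$

After exponentiating (3), both the objective and the constraints are linear in the law of $X$.

**Theorem 3.1** (Dimension-free budget law). *There is a universal constant $C$ with the following property. For every compact solid orthosymmetric $K$ and all $0<k\le r$, with $\Lambda=\log(er/k)$,*

$$C^{-1}R_K(C\Lambda k,\,r)\ \le\ \Psi_K(k,r)\ \le\ C\,R_K\big(k/(C\Lambda),\,r\big). \tag{5}$$

*At equal budgets,*

$$(C\Lambda)^{-1}\Psi_K(k,r)\le R_K(k,r)\le C\Lambda\,\Psi_K(k,r). \tag{6}$$

*The upper bounds on risk are attained by selection rules*

$$\widehat v=\widetilde v+(Z_1-\widetilde v)_S, \tag{7}$$

*where $\widetilde v\in K$ and the finite set $S$ depend only on the pilot and the seed.*

The logarithm involves only the ratio of the sample sizes. It does not involve the dimension, diameter or entropy of $K$. By (7), a pilot that can choose an arbitrary matrix is at most logarithmically more useful than one that chooses a center and a set of coordinates.

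### 3.1 The two classical endpoints

Jensen's inequality in (3), at $\theta=k/r$, gives $\mathbb EX_i^2\le1/r$. Conversely, if these bounds hold and $\|X\|\le B$, then $e^{-kB^2/2}X$ is diffuse, by $e^z-1\le ze^z$. Hence

$$\lim_{k\downarrow0}\Psi_K(k,r)=\sup_{\pi\text{ on }K}\sum_i\min\{\mathbb E_\pi V_i^2,1/r\}.$$

Within a factor of two, this is the linear minimax risk of Donoho et al. (1990).

At $k=r$ we have $\Lambda=1$, and $R_K(r,r)$ lies between the unrestricted risks at precisions $2r$ and $r$. These differ by at most a factor of two, since $K/\sqrt2\subset K$. So (4) also gives the unrestricted minimax risk up to constants.

### 3.2 Dimension and description length

A covering of $K$ by coordinate subspaces bounds the program directly.

**Proposition 3.2** (Covering bound). *Let $\mathcal L$ be a family of at most $e^L$ sets, each of size at most $D$. Suppose every $v\in K$ satisfies $\|v_{S^c}\|^2\le\eta$ for some $S\in\mathcal L$. Then*

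$$\Psi_K(k,r)\le\eta+\frac Dr+\frac{2(\sqrt{DL}+L)}k .$$

When $L\le D$, the main labels pay for the dimension $D$, while the pilot pays for its geometric mean with the description length $L$.

## 4 Prediction in sparse and nonparametric classes

Throughout this section $1\le k\le r$, so $r\asymp n$. Implied constants depend only on $\alpha$ and $p$ where these appear.

### 4.1 Group sparsity

**Theorem 4.1** (Group-sparse budget). *Split the coordinates into $M$ groups of size $d$. Let $K$ consist of the vectors in the unit ball supported on at most $s$ groups, where $1\le s\le M/2$. With $\ell=\log(eM/s)$,*

$$\Psi_K(k,r)\asymp\min\Big\{1,\ \frac{Md}r,\ \frac{sd}r+\frac{s(\sqrt{d\ell}+\ell)}k\Big\}.$$

Suppose the third term is the smallest and $d\ge\ell$. Up to the factor $\Lambda$, the budget needed for risk of order $sd/n$ is then $n\sqrt{\ell/d}$. Large groups therefore permit a vanishing pilot fraction.

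### 4.2 An unknown relevant covariate

Consider a function of one covariate among $M$, with Sobolev smoothness $\alpha>0$. Its coefficients form an array $(v_{gj})_{g\le M,\,j\ge1}$ supported on a single row $g$, with $\sum_jj^{2\alpha}v_{gj}^2\le1$. Let $K$ be the set of these arrays.

**Theorem 4.2** (Variable-selection budget). *If $M\ge er$ and $\log M\le k$, then*

$$\Psi_K(k,r)\asymp r^{-\frac{2\alpha}{2\alpha+1}}+\Big(\frac{\sqrt{\log M}}k\Big)^{\frac{4\alpha}{4\alpha+1}}+\frac{\log M}k .$$

The main sample enters through the estimation exponent and the pilot through Ingster's testing exponent. For $M$ polynomial in $n$, the minimax rate requires $k=n^{(4\alpha+1)/(4\alpha+2)}$ nonlinear labels up to logarithms, and this many suffice.

### 4.3 Besov bodies

Fix $0<p<2$ and $\alpha$ with $\sigma=\alpha+1/2-1/p>0$. Let $K$ be the set of arrays with $\sum_{i\le2^j}|v_{ji}|^p\le2^{-j\sigma p}$ for every $j\ge0$.

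**Theorem 4.3** (Besov budget). *We have $\varrho\lesssim\Psi_K(k,r)\lesssim\Lambda\varrho$, where*

$$\varrho=\min\Big\{r^{-\frac{2\alpha}{2\alpha+1}}\Big(\frac rk\Big)^{\frac{2-p}{p(2\alpha+1)}},\ r^{-\frac{2\sigma}{2\sigma+1}}\Big\}.$$

*In particular, no pilot-affine rule with $k=o(n)$ attains the minimax rate $n^{-2\alpha/(2\alpha+1)}$.*

The second term is the linear minimax rate. The theorem applies to every method that learns features on the pilot and then fits a ridge readout tuned on the pilot, however the features are trained.

## 5 Configured, fixed and averaged readouts

Let $R_K^{\rm fix}(k,r)$ be the minimax risk when $A$ must be deterministic and the intercept remains an arbitrary function of the pilot. Han et al. (2026) compare fixed and configured matrices under a given joint distribution. The budget law gives a comparison that is uniform over models.

**Theorem 5.1** (Largest gain from configuration). *For $k\le r$, let $\Psi=\Psi_K(k,r)$ and $k'=64k(25k\Psi+\Lambda)$. Then*

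$$R^{\rm fix}_K(k',r)\le50\,\Psi .$$

*Conversely, take $s=1$, $M=d$, $r\ge d^2$ and $k=r\sqrt{\ell/d}$ in Theorem 4.1. As $d\to\infty$, fixed matrices need a pilot of order at least $k^2\Psi/\log d$ to reach risk $O(\Psi)$.*

At target risk $\delta^2$, the natural measure of pilot size is $k\delta^2$. Up to logarithms, freezing the matrix can square this quantity and can do no worse.

Next, let $R_K^{\rm avg}(k,m)$ be the minimax risk of averages $m^{-1}\sum_{j\le m}g_j(Y_j)$. Here the $Y_j$ are independent observations of precision $k$ and the $g_j$ are arbitrary Borel maps.

**Theorem 5.2** (One nonlinear batch suffices). *For a universal $C$ and $\Lambda=\log(em)$,*

$$C^{-1}R_K^{\rm avg}(C\Lambda k,m)\le\Psi_K(k,mk)\le C\,R_K^{\rm avg}\big(k/(C\Lambda),m\big).$$

An average processes all its labels nonlinearly. Up to logarithms, it still does no better than one nonlinear batch followed by an affine readout.

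## 6 Discussion and conclusion

For orthosymmetric models, the linear and unrestricted minimax risks are the two ends of one linear program. Between them, the pilot is needed to detect where the remaining energy lies. Labels can be saved when that energy comes in large blocks, as in group sparsity. A constant fraction is needed when it can be scattered over isolated coefficients, as in Besov bodies.

The law has three limitations. We do not know whether a modified program removes the factor $\Lambda$. The attaining rule is not claimed to be computationally efficient. Finally, the proof uses solid orthosymmetry in both directions, so it does not cover manifolds or low-rank matrices, although Lemma A.5 holds for any model.

## References

L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38(5), 2010.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

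L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics*, 51(1), 2023.

O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26(3), 1998.

D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18(3), 1990.

J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38, 2011.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

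D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

X. Han, T. Zhang, Z. Zhang, and Q. Yan. Nonlinear label budgets: How geometry determines prediction risk. arXiv:2612.39003, 2026.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398, 2023.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.

M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55(8), 2009.

J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5(4), 2016.

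M. Su and R. Wang. Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446v2, 2025.

L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37(5A), 2009.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16, 2015.

## Appendix guide

Appendix A proves Theorem 3.1. Appendix B proves Proposition 3.2 and the results of Section 4. Appendix C treats fixed and averaged readouts.

## A The dimension-free budget law

The lower bound shows that a diffuse prior is nearly invisible to a slightly smaller pilot, which forces a flat posterior spectrum. The upper bound splits any prior into a part with a short description and a diffuse remainder, then finds the first part from data.

We repeatedly use the entropy inequality

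$$\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^f. \tag{8}$$

### A.1 Reductions

Let $K_N\subset K$ be the projection of $K$ onto the first $N$ coordinates. By compactness, $\eta_N=\sup_{v\in K}\sum_{i>N}v_i^2\to0$. Each minimax risk in this paper, and also $\Psi$, lies between its value for $K_N$ and that value plus $\eta_N$. We may therefore assume $K\subset\mathbb R^N$.

For $M\ge1$, dividing a $(k/M,r/M)$-diffuse vector by $\sqrt M$ makes it $(k,r)$-diffuse. Hence $\Psi_K(k/M,r/M)\le M\Psi_K(k,r)$. With $M=C\Lambda$, inequality (5) gives

$$R_K(k,r)\le R_K(k,r/M)\le C\Psi_K(k/M,r/M)\le CM\Psi_K(k,r),$$
$$\Psi_K(k,r)\le M\Psi_K(Mk,Mr)\le CM\,R_K(k,Mr)\le CM\,R_K(k,r).$$

So (6) follows from (5) after enlarging $C$.

Multiplying $K$ by $\sqrt k$ and dividing all precisions by $k$ multiplies all risks and $\Psi$ by $k$. **For the rest of Appendix A we take $k=1$.** Thus $r\ge1$ and $\Lambda=\log(er)$. We write $\Psi=\Psi_K(1,r)$ and say "diffuse" for $(1,r)$-diffuse. We assume $\Psi>0$, since otherwise $K=\{0\}$.

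Diffuseness is preserved by any coordinatewise reduction of magnitudes, including a random one. The set $K+K$ is compact and solid orthosymmetric, and

$$\psi:=\Psi_{K+K}(1,r)\le8\Psi. \tag{9}$$

Indeed, if $x=u+u'$ with $u,u'\in K$ and $I=\{i:|u_i|\ge|u_i'|\}$, then $x_I/2$ and $x_{I^c}/2$ lie in $K$. For a diffuse $X\in K+K$, choose the first set $I$ with this property in a fixed order. Both $X_I/2$ and $X_{I^c}/2$ are diffuse, which gives (9).

**Lemma A.1** (Constant norm). *Let $X$ take values in a compact solid orthosymmetric set, and let $0<2\delta^2\le\mathbb E\|X\|^2$. There is $\widetilde X$ in the same set with $\|\widetilde X\|=\delta$ and $\mathbb Ef(\|\widetilde X_S\|^2)\le\mathbb Ef(\|X_S\|^2)$ for every $S$ and every nondecreasing convex $f$.*

*Proof.* Put $W=\|X\|^2/\delta^2$ and $z=\mathbb E[W;W\ge1]\ge\mathbb EW-1\ge1$. Let $\widetilde X$ be $X/\sqrt W$ under the law with density $W1\{W\ge1\}/z$. We may assume $f(0)=0$. Then $f\ge0$ on $[0,\infty)$, and $Wf(\xi/W)\le f(\xi)$ for $W\ge1$ and $\xi\ge0$. □

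**Lemma A.2** (Posterior differences). *Observe $Y=V+t^{-1/2}G$, with $G$ standard Gaussian and independent of $V$. Let $V'$ be a conditionally independent draw from the posterior. Then for all $S$,*

$$\mathbb E\exp\big(t\|(V-V')_S\|^2/16\big)\le e^{|S|}.$$

*Proof.* The pairs $(V,Y)$ and $(V',Y)$ have the same law, so $G'=\sqrt t\,(Y-V')$ is standard Gaussian. Also $t\|(V-V')_S\|^2\le2\|G_S\|^2+2\|G'_S\|^2$. By Cauchy–Schwarz, the expectation is at most $\mathbb Ee^{\|G_S\|^2/4}=2^{|S|/2}$. □

### A.2 Full-class lower bound

The first lemma converts bounds on tilted means into a bound on the overlap of two independent copies. Nonnegativity of the coordinates is essential.

**Lemma A.3** (Overlaps of nonnegative vectors). *Let $Y\sim\pi$ have nonnegative coordinates and satisfy $\|Y\|^2\le h$. Suppose $0<a\le h$, $\epsilon>0$ and*

$$\|\mathbb E_\rho Y\|^2\le a+\epsilon\,\mathrm{KL}(\rho\|\pi)\qquad\text{for all }\rho\ll\pi .$$

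*If $\beta:=\epsilon\log(eh/a)\le1/2$, then an independent copy $Y'$ satisfies $\mathbb Ee^{\langle Y,Y'\rangle}\le e^{2a}$.*

*Proof.* For $T=(i_1,\dots,i_j)$ put $Y^T=Y_{i_1}\cdots Y_{i_j}$. Then

$$m_j:=\mathbb E\langle Y,Y'\rangle^j=\sum_T(\mathbb EY^T)^2.$$

Discard the tuples with $\mathbb EY^T=0$, and let $\rho_T$ have density $Y^T/\mathbb EY^T$ with respect to $\pi$. Then

$$m_{j+1}=\sum_T(\mathbb EY^T)^2\,\|\mathbb E_{\rho_T}Y\|^2 .$$

Jensen's inequality gives $\mathrm{KL}(\rho_T\|\pi)\le\log\{\mathbb E[(Y^T)^2]/(\mathbb EY^T)^2\}$. Apply Jensen's inequality again with weights $(\mathbb EY^T)^2/m_j$, and use $\sum_T\mathbb E[(Y^T)^2]=\mathbb E\|Y\|^{2j}\le h^j$. This yields

$$m_{j+1}\le am_j+\epsilon\,m_j\log(h^j/m_j).$$

We claim that $m_j\le M_j:=\prod_{l=0}^{j-1}(a+l\beta)$. The cases $j=0,1$ are immediate. If the claim holds for some $j\ge1$, then $M_j\ge a^j$ gives

$$m_j\log\frac{h^j}{m_j}=m_j\log\frac{h^j}{M_j}+m_j\log\frac{M_j}{m_j}\le M_j\,j\log\frac ha+M_j\le M_j\,j\log\frac{eh}a .$$

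Hence $m_{j+1}\le M_j(a+j\beta)=M_{j+1}$. Finally, $\sum_jM_j/j!=(1-\beta)^{-a/\beta}\le e^{2a}$. □

For a bounded random vector $V$, let $\mathcal D(t)$ be the Kullback–Leibler divergence of the law of $\sqrt t\,V+G$ from that of the independent standard Gaussian $G$.

**Lemma A.4** (An almost undetectable prior). *Let $t=1/(200\Lambda)$ and $\delta^2=\Psi/4$. There is a centered $V\in K$ with*

$$\mathbb E\|V\|^2\ge\delta^2/2,\qquad\mathcal D(t)\le8t^2\delta^2/r. \tag{10}$$

*Proof.* Lemma A.1 gives a diffuse vector in $K$ of constant norm $\delta$. Split it into the entries with square at most $1/t$ and the remaining entries. One part has expected energy at least $\delta^2/2$. Call this part $X$. It is diffuse, and $\|X\|\le\delta$.

Obtain $V$ by giving the coordinates of $X$ independent random signs, and set

$$Y_i=\min\{tX_i^2,\sqrt t\,|X_i|\}.$$

For the first part, $Y_i=tX_i^2$ always, and we use $\cosh z\le e^{z^2}$. For the second, $Y_i=\sqrt t\,|X_i|$ always, and we use $\cosh z\le e^{|z|}$. In both cases, bounding the divergence by the logarithm of the second moment of the likelihood ratio gives

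$$\mathcal D(t)\le\log\mathbb Ee^{t\langle V,V'\rangle}=\log\mathbb E\prod_i\cosh(tX_iX_i')\le\log\mathbb Ee^{\langle Y,Y'\rangle},$$

where primes denote independent copies.

We check the hypotheses of Lemma A.3 with $h=t\delta^2$. Let $\pi$ be the law of $Y$, which determines every $X_i^2$. Fix $\rho\ll\pi$ and put $u_i=\mathbb E_\rho X_i^2$ and $\Delta=\mathrm{KL}(\rho\|\pi)$. Applying (8) and (3) to $S=\{i:u_i>\theta\}$ gives

$$\sum_i(u_i-\theta)_+\le\Delta/\theta,\qquad 1/r\le\theta\le1. \tag{11}$$

Since $Y_i\le tX_i^2$ and $Y_i^2\le tX_i^2$, we have $(\mathbb E_\rho Y_i)^2\le\min\{t^2u_i^2,tu_i\}$. For every $u\ge0$,

$$\min\{t^2u^2,tu\}\le\frac{4t^2u}r+8t^2\int_{1/r}^1(u-\theta)_+\,d\theta+2t(u-1)_+ .$$

The first term suffices if $u\le4/r$, and the third suffices if $u\ge2$. Otherwise the integral over $[u/4,u/2]$ is at least $u^2/8$. Summing over $i$, with (11) and $\sum_iu_i\le\delta^2$, gives

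$$\|\mathbb E_\rho Y\|^2\le\frac{4t^2\delta^2}r+(8t^2\Lambda+2t)\Delta .$$

Take $a=4t^2\delta^2/r\le h$ and $\epsilon=3t$. Then $\log(eh/a)\le\Lambda+\log(200\Lambda)\le8\Lambda$, so $\beta\le24/200$. Lemma A.3 gives $\mathcal D(t)\le2a$. □

**Lemma A.5** (From undetectability to risk). *Let $V$ be bounded and centered, and suppose (10) holds for some $\delta>0$ and $0<t\le r/200$. With pilot precision $t/4$ and main precision $r$, every pilot-affine rule has Bayes risk at least $\delta^2/2052$.*

*Proof.* Let $\widehat V_u$ and $C_u$ be the posterior mean and covariance at precision $u$, and put $g(u)=\mathbb E\|\widehat V_u\|^2$. For a bounded input, the mutual information $I(u)=I(V;\sqrt u\,V+G)$ satisfies

$$I'(u)=\tfrac12\mathbb E\operatorname{tr}C_u,\qquad I''(u)=-\tfrac12\mathbb E\operatorname{tr}C_u^2$$

(Guo et al., 2005; Payaró & Palomar, 2009). Since $\mathcal D(u)=u\mathbb E\|V\|^2/2-I(u)$, we get $\mathcal D'=g/2$ and $g'(u)=\mathbb E\operatorname{tr}C_u^2\ge0$. Therefore

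$$g(t/2)\le4\mathcal D(t)/t\le32t\delta^2/r. \tag{12}$$

By the mean value theorem, some $u\in[t/4,t/2]$ has $\mathbb E\operatorname{tr}C_u^2\le128\delta^2/r$. At this $u$,

$$\mathbb E\operatorname{tr}C_u=\mathbb E\|V\|^2-g(u)\ge\delta^2/4 .$$

Cauchy–Schwarz, applied jointly to the eigenvalues and the pilot, bounds (2) below by

$$\frac{(\mathbb E\operatorname{tr}C_u)^2}{\mathbb E\operatorname{tr}C_u+r\,\mathbb E\operatorname{tr}C_u^2}\ge\frac{\delta^2}{2052}.$$

Reducing the pilot precision from $u$ to $t/4$ cannot reduce the risk. □

Lemmas A.4 and A.5 give $R_K(1/(200\Lambda),r)\ge\Psi/8208$. This is the second inequality of (5).

### A.3 One round of selection

**Lemma A.6** (Capturing most of the energy). *Let $X\in K+K$ have a known finitely supported law. From $Y=X+G$, with $G$ an independent standard Gaussian, and a seed, one can choose a set $\widehat U$ such that*

$$\mathbb E\|X_{\widehat U^c}\|^2+\mathbb E|\widehat U|/r\le\tfrac18\mathbb E\|X\|^2+2^{12}\psi .$$

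*Proof.* Put $J=\lfloor\log_2r\rfloor$, $\theta_j=2^j/r$ for $0\le j\le J$, and $\epsilon=2^{-10}$.

**An optimal description.** For random sets $\mathbf S=(S_0,\dots,S_J)$ coupled with $X$, write $U=\bigcup_jS_j$ and

$$P=\sum_{j=0}^J\Big\{\theta_j\mathbb E|S_j|+\frac{I(X;S_0,\dots,S_j)}{\theta_j}\Big\}.$$

Choose the conditional law of $\mathbf S$ given $X$ to minimize $\epsilon\,\mathbb E\|X_{U^c}\|^2+P$. A minimizer exists because all alphabets are finite. Comparison with empty sets gives $P\le\epsilon\,\mathbb E\|X\|^2$.

**The remainder is diffuse.** Let $B=X_{U^c}$. Fix $j$, a set $S$ and $\eta\in(0,1)$, and define

$$F=\tfrac12\theta_j\big(\epsilon\|B_S\|^2-\theta_j|S|\big),\qquad p=\frac{\eta e^F}{1-\eta+\eta e^F}.$$

Given $(X,\mathbf S)$, toss a coin $\zeta$ with success probability $p$. On success, replace $S_j$ by $S_j\cup S$.

The mutual informations with index $l<j$ do not change. For $l\ge j$, the chain rule bounds the increase by

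$$I(X;\zeta\mid S_0,\dots,S_l)\le I(X,\mathbf S;\zeta)\le\mathbb E\,\mathrm{kl}(p\|\eta),$$

where $\mathrm{kl}$ is the Bernoulli divergence. Since $\sum_{l\ge j}\theta_l^{-1}\le2/\theta_j$, the objective changes by at most

$$\frac2{\theta_j}\mathbb E\big[\mathrm{kl}(p\|\eta)-pF\big]=-\frac2{\theta_j}\mathbb E\log(1-\eta+\eta e^F).$$

By minimality this is nonnegative. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\mathbb Ee^F\le1$.

For $\theta\in[1/r,1]$, choose $j$ with $\theta_j\le\theta<2\theta_j$. Then

$$\log\mathbb E\exp(\theta\epsilon\|B_S\|^2/4)\le\theta_j^2|S|/2\le\theta^2|S|.$$

Thus $\sqrt\epsilon\,B/2$ is diffuse, and $\mathbb E\|B\|^2\le4\psi/\epsilon=2^{12}\psi$.

**Finding the description from data.** Let $q$ be the marginal law of the optimal $\mathbf S$. For a law $\rho\ll q$ on tuples, let $\Delta_j(\rho)$ be the divergence of its marginal on $(S_0,\dots,S_j)$ from that of $q$. Let $\widehat\rho$ maximize

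$$\mathcal J(\rho)=\mathbb E_\rho\sum_{i\in U}(Y_i^2-1)-64\sum_j\Big\{\theta_j\mathbb E_\rho|S_j|+\frac{\Delta_j(\rho)}{\theta_j}\Big\}.$$

By strict concavity, the maximizer is unique and continuous in $Y$. Draw $(\widehat S_j)$ from $\widehat\rho$ and output $\widehat U=\bigcup_j\widehat S_j$.

The optimal conditional law of $\mathbf S$ given $X$ is a competitor that does not depend on $G$. Hence

$$\mathbb E\mathcal J(\widehat\rho)\ge\mathbb E\|X\|^2-\mathbb E\|B\|^2-64P. \tag{13}$$

For the opposite bound, let $\xi_i=Y_i^2-1-X_i^2$. Given $X$, these variables are independent, and for $0\le\lambda\le1/4$,

$$\log\mathbb E[e^{\lambda\xi_i}\mid X]=-\lambda-\tfrac12\log(1-2\lambda)+\frac{2\lambda^2X_i^2}{1-2\lambda}\le2\lambda^2+4\lambda^2X_i^2 .$$

Put $\lambda_j=\theta_j/64$ and $T_j=S_j\setminus\bigcup_{l<j}S_l$, which depends only on $(S_0,\dots,S_j)$. Define

$$f_j=\sum_{i\in T_j}(\lambda_j\xi_i-2\lambda_j^2-4\lambda_j^2X_i^2).$$

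Fubini's theorem and Jensen's inequality give $\mathbb E\log\mathbb E_qe^{f_j}\le0$. By (8), $\mathbb E\,\mathbb E_{\widehat\rho}f_j\le\mathbb E\Delta_j(\widehat\rho)$. Divide by $\lambda_j$ and sum over $j$. The $T_j$ partition $U$ and $4\lambda_j\le1/16$, so

$$\mathbb E\sum_{i\in\widehat U}\xi_i\le\tfrac1{16}\mathbb E\|X\|^2+\sum_j\mathbb E\Big\{\frac{\theta_j|\widehat S_j|}{32}+\frac{64\Delta_j(\widehat\rho)}{\theta_j}\Big\}.$$

The divergences cancel against those in $\mathcal J$. Since $\theta_j\ge1/r$,

$$\mathbb E\mathcal J(\widehat\rho)\le\mathbb E\|X_{\widehat U}\|^2+\tfrac1{16}\mathbb E\|X\|^2-\mathbb E|\widehat U|/r .$$

Combine this with (13), $64P\le\mathbb E\|X\|^2/16$ and $\mathbb E\|B\|^2\le2^{12}\psi$. □

### A.4 Uniform upper bound

The risk of a selection rule (7) is

$$\mathbb E_v\big[\|(v-\widetilde v)_{S^c}\|^2+|S|/r\big]. \tag{14}$$

These risk functions form a convex family, because the seed can mix rules. In finite dimension they are uniformly bounded and equicontinuous on $K$. The minimax theorem on finer and finer nets of $K$ therefore reduces the claim to bounding the Bayes risk of an arbitrary finitely supported prior.

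Let $V$ have such a prior. Put $J=\lfloor\log_2r\rfloor$ and $T=8(J+5)$. Using the seed, split a pilot of precision $T+1\le53\Lambda$ into observations $Y_0,\dots,Y_T$ of precision one with independent noises.

**Centering.** Draw $\widetilde v$ from the posterior given $Y_0$, and let $X=V-\widetilde v\in K+K$. Lemma A.2 and Jensen's inequality give

$$\log\mathbb E\exp\Big(\frac{\theta\|X_S\|^2}{16r}\Big)\le\frac{\theta|S|}r\le\theta^2|S|,\qquad1/r\le\theta\le1 .$$

So $X/(4\sqrt r)$ is diffuse, and $\mathbb E\|X\|^2\le16r\psi$.

**Reweighting.** Start with weights $w_i^{(1)}=2^{-(J+5)}\le1/(16r)$. In round $\tau\le T$, let

$$X^{(\tau)}_i=\sqrt{w_i^{(\tau)}}\,X_i .$$

The weights will be powers of two, at most one, and determined by earlier rounds. Thus $X^{(\tau)}\in K+K$ has a known finitely supported unconditional law.

Multiply coordinate $i$ of $Y_\tau-\widetilde v$ by $\sqrt{w_i^{(\tau)}}$ and add Gaussian noise of variance $1-w_i^{(\tau)}$. The result is $X^{(\tau)}$ plus independent standard Gaussian noise. Lemma A.6 then selects a set $\widehat U_\tau$. Update

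$$w_i^{(\tau+1)}=\begin{cases}w_i^{(\tau)}/4,&i\in\widehat U_\tau,\\ \min\{1,2w_i^{(\tau)}\},&i\notin\widehat U_\tau.\end{cases}$$

Let $E_\tau=\mathbb E\|X^{(\tau)}\|^2$. Then $E_1\le\psi$ and

$$E_{\tau+1}\le\tfrac14E_\tau+2\big(\tfrac18E_\tau+2^{12}\psi\big)=\tfrac12E_\tau+2^{13}\psi .$$

Hence $E_\tau\le2^{14}\psi$ for every $\tau$. Lemma A.6 then gives $\mathbb E|\widehat U_\tau|/r\le2^{13}\psi$.

**The readout.** Let $S$ contain the coordinates selected in at least $T/8$ rounds. Then $|S|\le(8/T)\sum_\tau|\widehat U_\tau|$, so $\mathbb E|S|/r\le2^{16}\psi$.

A coordinate $i\notin S$ is selected fewer than $T/8$ times. Since its weight never exceeds one, the weight doubles at most $J+5+2T/8=3T/8$ times. Every round with $w_i^{(\tau)}<1$ either selects $i$ or doubles its weight. So $w_i^{(\tau)}=1$ in at least $T/2$ rounds, and

$$\mathbb E\|X_{S^c}\|^2\le\frac2T\sum_\tau E_\tau\le2^{15}\psi .$$

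By (9) and (14), the Bayes risk is at most $2^{20}\Psi$. This proves the first inequality of (5) and completes the proof of Theorem 3.1. □

## B Evaluating the program

We return to general $k$. Upper bounds come from coverings and lower bounds from one family of block priors.

### B.1 Coverings and block priors

*Proof of Proposition 3.2.* For diffuse $X$ and $\theta\in[k/r,1]$, Jensen's inequality gives

$$\mathbb E\max_{S\in\mathcal L}\|X_S\|^2\le\frac1{\theta k}\log\sum_{S\in\mathcal L}\mathbb Ee^{\theta k\|X_S\|^2}\le\frac{\theta D+L/\theta}k .$$

Take $\theta$ to be the point of $[k/r,1]$ nearest to $\sqrt{L/D}$. □

A deterministic vector with all squared entries at most $1/r$ is diffuse. For a richer example, take $s$ disjoint batches, each consisting of $q$ disjoint blocks of $d$ coordinates. In each batch, independently choose one block uniformly and set its entries to $\sqrt\mu$. This *block prior* has energy $sd\mu$.

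**Lemma B.1** (Diffuse block priors). *Put $u=k\mu$. The block prior is $(k,r)$-diffuse if $r\mu\le q/e$ and $d\min\{u^2,u\}\le\frac12\log q$.*

*Proof.* If $S$ meets block $g$ in $n_g$ coordinates, then

$$\mathbb Ee^{\theta k\|X_S\|^2}\le\prod_g\big\{1+q^{-1}(e^{\theta un_g}-1)\big\}.$$

The logarithm of each factor is convex in $n_g$ and vanishes at zero. It therefore suffices to treat $n_g=d$, that is, to show $e^{\theta ud}-1\le q(e^{\theta^2d}-1)$. Since $ze^{z/2}\le e^z-1\le ze^z$ for $z\ge0$, this follows from

$$d(\theta u-\theta^2/2)\le\log(q\theta/u).$$

If $\theta\ge u$, then $u\le1$ and the left side is at most $du^2/2\le\log q$.

Otherwise $\theta\le\bar u:=\min\{u,1\}$, and it suffices to show $du\le\theta^{-1}\log(q\theta/u)$. The right side decreases in $\theta$, because $q\theta/u\ge q/(r\mu)\ge e$. At $\theta=\bar u$ the inequality reads

$$d\min\{u^2,u\}\le\log q-\log\max\{u,1\}.$$

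This holds, since $u>1$ implies $\log u\le du\le\frac12\log q$. □

### B.2 The three classes

*Proof of Theorem 4.1.* The unit ball gives $\Psi_K\le1$, and $\mathbb EX_i^2\le1/r$ gives $\Psi_K\le Md/r$. The third upper bound is Proposition 3.2 with $D=sd$ and $L=s\ell$.

For the lower bound, take $q=\lfloor M/s\rfloor\ge2$, so that $\log q\asymp\ell$. The largest $\mu$ allowed by Lemma B.1 gives energy of order $\min\{Md/r,\ s(\sqrt{d\ell}+\ell)/k\}$. A deterministic vector gives energy $sd/r$. Take the larger of the two, and shrink it into the unit ball if necessary. □

*Proof of Theorem 4.2.* Let $L=\log M$. For every integer $d\ge1$,

$$\min\Big\{d^{-2\alpha},\ \frac dr+\frac{\sqrt{dL}+L}k\Big\}\lesssim\Psi_K(k,r)\lesssim d^{-2\alpha}+\frac dr+\frac{\sqrt{dL}+L}k .$$

For the upper bound, apply Proposition 3.2 to the $M$ sets $\{g\}\times\{1,\dots,d\}$. For the lower bound, note that $K$ contains every vector of energy at most $d^{-2\alpha}$ supported on one of these sets. Use a deterministic vector, or Lemma B.1 with $s=1$ and $q=M$. The condition $r\mu\le M/e$ holds because $\mu\le1$.

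Put $d_1=\lceil r^{1/(2\alpha+1)}\rceil$ and $d_2=\lceil(k/\sqrt L)^{2/(4\alpha+1)}\rceil$. Use $d=\min\{d_1,d_2\}$ in the upper bound, and each of $d=1,d_1,d_2$ in the lower bound. □

*Proof of Theorem 4.3.* For the lower bound, work on one level, of size $N=2^j$. Use the block prior with $d=1$ and

$$s=\min\big\{N,\max\{1,\lfloor(kN^{-2\sigma})^{p/2}\rfloor\}\big\},\quad q=\lfloor N/s\rfloor,\quad\mu=e^{-1}\min\{q/r,\,1/k,\,N^{-2\sigma}\}.$$

It lies in $K$ because $s\mu^{p/2}\le N^{-\sigma p}$. It is diffuse by Lemma B.1 if $q\ge2$, and because $\mu\le1/r$ if $q=1$. Its energy is at least a constant times

$$\min\{N/r,\ N^{-\sigma p}k^{p/2-1},\ N^{-2\sigma}\}.$$

Maximizing over dyadic $N$ gives order $\varrho$, since $1+\sigma p=p(\alpha+1/2)$.

For the upper bound, a diffuse $X$ satisfies $\mathbb EX_{ji}^2\le1/r$ and $\mathbb Ee^{kX_{ji}^2}\le e$. The levels $j\le j_0$ contribute at most $2^{j_0+1}/r$. The other levels contribute $O(2^{-2j_0\sigma})$. Optimizing $j_0$ gives the second term of $\varrho$.

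For the first term, split each level $j>j_0$ at $kX_{ji}^2=\lambda_j:=2\Lambda+4(j-j_0)$. The smaller entries contribute at most $2^{-j\sigma p}(\lambda_j/k)^{1-p/2}$. Since $y\le e^{y-\lambda_j/2}$ for $y\ge\lambda_j$, the larger entries contribute in expectation at most

$$2^jk^{-1}e^{1-\lambda_j/2}=(2^{j_0}/r)(2/e^2)^{j-j_0}.$$

Thus $\Psi_K\lesssim2^{j_0}/r+\Lambda\,2^{-j_0\sigma p}k^{p/2-1}$, and optimizing $j_0$ completes the bound.

Finally, (6) gives $R_K\gtrsim\varrho/\Lambda$. If $r/k\to\infty$, this is of larger order than $r^{-2\alpha/(2\alpha+1)}$, because $\sigma<\alpha$ and $\Lambda\le\log(er)$. □

## C Fixed and averaged readouts

Except in the example at the end of C.1, we normalize $k=1$ as in Appendix A.

### C.1 Proof of Theorem 5.1

Consider rules with a deterministic diagonal matrix $0\preceq A\preceq I$ and an intercept in the convex hull of $K$. Their risk is jointly convex in the matrix and the intercept. As in Appendix A.4, it suffices to treat a finitely supported prior.

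Draw $\widetilde v$ from the posterior at precision $k'$ and let $X=V-\widetilde v$. Use (7) with the deterministic set $\{i:\mathbb EX_i^2>1/r\}$. Its Bayes risk is $\sum_i\min\{\mathbb EX_i^2,1/r\}$. Suppose this exceeds $50\Psi$.

Shrink each coordinate of $X$ by a deterministic factor to second moment $\min\{\mathbb EX_i^2,1/r\}$, and apply Lemma A.1. By Lemma A.2, we obtain $\widetilde X\in K+K$ with

$$\|\widetilde X\|^2=H:=25\Psi,\qquad\mathbb E\widetilde X_i^2\le1/r,\qquad\mathbb Ee^{\kappa\|\widetilde X_S\|^2}\le e^{|S|},$$

where $\kappa=k'/16=4(H+\Lambda)\ge4$.

Fix a nonempty $S$ and $\theta\in[1/r,1]$, and put $\xi=\|\widetilde X_S\|^2$. If $\theta|S|\ge H$, then $\theta\xi\le\theta^2|S|$. Otherwise let $\xi_0=2(|S|+\Lambda)/\kappa$, so that $\theta\xi_0\le1/2$. We have

$$\mathbb E[e^{2\xi};\xi>\xi_0]\le e^{|S|-\kappa\xi_0/2}=e^{-\Lambda}\le1/r .$$

Consequently,

$$\mathbb Ee^{\theta\xi}-1\le\theta\,\mathbb E[\xi e^{\theta\xi}]\le\theta\big(\sqrt e\,|S|/r+1/r\big)\le3\theta^2|S| .$$

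In both cases $\log\mathbb Ee^{\theta\xi}\le3\theta^2|S|$. By Jensen's inequality, $\widetilde X/\sqrt3$ is diffuse. Its energy $25\Psi/3$ contradicts (9).

**Sharpness.** In the stated example, Theorem 4.1 gives $\Psi\asymp d/r$, so $k^2\Psi/\log d\asymp r$. For a pilot precision $t\ge d$, choose one group uniformly and fill it with independent signs of magnitude $t^{-1/2}$.

Let $\bar C=\mathbb E\operatorname{Cov}(V\mid Z_0)$. Revealing the group can only decrease $\bar C$, so $\bar C\succeq cI/(Mt)$ for a universal $c>0$. A fixed matrix $A$ has Bayes risk at least

$$\operatorname{tr}\{(I-A)\bar C(I-A)^T\}+\|A\|_F^2/r\ge\operatorname{tr}\{\bar C(I+r\bar C)^{-1}\}\gtrsim\min\{d/t,\ d^2/r\}.$$

For $t<d$, monotonicity gives risk at least of order $d^2/r$. Thus risk $O(d/r)$ forces $t\gtrsim r$ as $d\to\infty$. □

### C.2 Proof of Theorem 5.2

Here $r=m$. For the upper bound, split each batch into a pilot of precision $53\Lambda$ and a main observation of precision one. In each batch, apply the selection rule of Theorem 3.1 designed for main precision $m$.

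The error in batch $j$ is $-(v-\widetilde v_j)_{S_j^c}+(\varepsilon_j)_{S_j}$. Given the pilots and seeds, the noise terms are independent and centered. By convexity for the first terms, the average has risk at most (14), which is $O(\Psi)$. Averaging each local rule over its seed does not increase the risk.

For the lower bound, take $V$ and $t$ from Lemma A.4, and use batches of precision $t/2$. Put $\nu^2=\mathbb E\|V\|^2\ge\delta^2/2$. By (12),

$$\mathbb E\|\widehat V_{t/2}\|^2\le\nu^2/(3m).$$

Averaging over permutations of the batches lets us assume that all $g_j$ equal one map $g$. With $\bar g(V)=\mathbb E[g(Y)\mid V]$, the Bayes risk is

$$\mathbb E\|\bar g(V)-V\|^2+m^{-1}\mathbb E\|g(Y)-\bar g(V)\|^2 .$$

Suppose it is at most $\nu^2/16$. Then $\mathbb E\langle g(Y),V\rangle\ge3\nu^2/4$ and $\mathbb E\|g(Y)\|^2\le(25+m)\nu^2/16\le26m\nu^2/16$. Conditioning on $Y$ and applying Cauchy–Schwarz gives

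$$\frac9{16}\nu^4\le\big(\mathbb E\langle g(Y),\widehat V_{t/2}\rangle\big)^2\le\frac{26}{48}\nu^4,$$

which is false. The risk therefore exceeds $\nu^2/16\ge\Psi/128$. □
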